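# Can a rumor passed on verbatim be both fast and anonymous? Tight bounds for push gossip on the complete graph without a global clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellet, Guerraoui and Hendrikx showed that muting nodes at random hides the source of a gossip almost as well as a random walk does, with a slowdown inversely proportional to the excess privacy loss. How much of this slowdown is necessary? We answer this question for synchronous push gossip on the complete graph, with a constant fraction $p$ of curious nodes and privacy levels that stay fixed as $n\to\infty$. We assume that nodes send at most one message per round, cannot alter the message they relay, and have no global clock.

We first consider protocols in which all nodes, the source included, follow one rule that ignores identifiers. For these we determine the optimal spreading time, including its leading constant. In particular, if the adversary's posterior on any node may never exceed $p+(1-p)q$, the optimum is $(1+o(1))(\log_{1+\sqrt q}n+\ln n)$, whereas muting has $1+q$ in the base.

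We then allow identifiers and a special rule for the source, and require differential privacy within an additive $\eta$ of the random walk for every $\epsilon$. The optimal time is $\Theta(\eta^{-1/2}\log n)$ if messages have no header. It drops to $\Theta(\eta^{-1/3}\log n)$ if the source may attach a read-only header, although the adversary reads this header too.

## 1 Introduction

In a *gossip* protocol, nodes that know a rumor repeat it to randomly chosen nodes. Someone who hears the rumor cannot be sure whether the speaker is its author, so the source enjoys some anonymity.

Bellet, Guerraoui and Hendrikx [2] measured this anonymity with differential privacy, on a complete graph where a fraction $p$ of the $n$ nodes are curious. In their protocol, a node that has just spoken stays active with probability $s$. The case $s=0$ is a random walk, which is very private and very slow. The case $s=1$ is standard push, which is fast and not private. In between, the protocol is $(0,s+(1-s)p)$-differentially private and takes $O(\log(n)/s)$ rounds.

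This protocol asks very little of the nodes. They pass the rumor on *verbatim*, and they do not need to agree on the time. Without these constraints one can be much faster: in Dandelion [3], a bit that relays rewrite announces when the random walk is over and the broadcast begins. But a relay cannot rewrite a fully signed message, and a virus carries no phase bit. We therefore ask how far the trade-off of [2] can be improved by protocols that forward verbatim and have no global clock.

Our first contribution is an exact answer for *homogeneous* protocols, in which all nodes, the source included, follow one rule that ignores identifiers. The rule may use unbounded memory and arbitrary delays. We find the optimal spreading time up to a factor $1+o(1)$, under fixed constraints on $(0,\delta)$-differential privacy, on prediction uncertainty, or on both (Theorem 6).

For prediction uncertainty, the optimum uses *superspreaders*: with probability $q$ a contacted node talks forever, and otherwise it talks once. Its prediction uncertainty is asymptotically that of muting with $s=q$, but it multiplies the active population by $1+\sqrt q$ per round instead of $1+q$. For $(0,\delta)$-differential privacy there is a transition at $\delta=p/(1-p)$. Superspreaders are optimal below this value, and an almost deterministic fanout is optimal above it.

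Our second contribution covers protocols that use identifiers and treat the source specially (Theorem 11). We call a protocol *$\eta$-close* if it meets the $(\epsilon,\delta)$ guarantees of the random walk up to an additive $\eta$ in $\delta$. Without a header, the optimal slowdown is still of order $\eta^{-1/2}$. If the source may attach a header that nobody can modify, the optimal slowdown is of order $\eta^{-1/3}$. About $\log_2(1/\eta)$ random bits suffice, and longer headers gain at most a constant factor. In this model, therefore, no read-only information can replace the rewritable bit of Dandelion.

| Protocols | Spreading time when $\eta$-close | Reference |
|---|---|---|
| Muting | $\Theta(\eta^{-1}\log n)$ | [2] and Remark 13 |
| Best verbatim protocol, no header | $\Theta(\eta^{-1/2}\log n)$ | Theorem 11(a) |
| Best verbatim protocol, read-only header | $\Theta(\eta^{-1/3}\log n)$ | Theorem 11(b) |
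| One rewritable bit (not verbatim) | $O(\log n+\eta^{-1})$ in expectation | [3, 8] and Remark 13 |

*Table 1. The cost of near-optimal privacy on the complete graph without a global clock. Here $\eta$ is fixed, $n\to\infty$, and hidden constants depend only on $p$.*

Section 2 discusses related work and Section 3 defines the model. Section 4 presents two protocols, and Sections 5 and 6 prove that they are optimal. The longer proofs are in Appendix A.

## 2 Background and Related Work

### 2.1 Gossiping

Standard push informs the complete graph in $(1+o(1))(\log_2n+\ln n)$ rounds [7, 11]. Theorem 6 extends this formula to private gossip: privacy changes the base of the first logarithm and leaves the second term intact. Lower bounds that distinguish protocols according to their use of addresses go back to Karp et al. [10], who studied message complexity.

### 2.2 Hiding the Source

Hiding a sender behind a random walk is the idea of Crowds [12], which Dandelion [3] applies to broadcast. The privacy notions we use come from [2]. They were extended to general graphs by Jin, Huang and Dai [9] and by Guerraoui, Kermarrec, Kucherenko, Pinot and Voitovych [8].

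The latter work is the closest to ours. It gives tight privacy and time bounds for Dandelion and for the $(1+\rho)$-cobra walk on dense near-Ramanujan graphs. In a cobra walk, a node sends two simultaneous messages with probability $\rho$ and one otherwise. As with muting, the growth rate is linear in the branching probability. The time bounds of [2, 8] concern these specific families, and their universal bounds concern privacy alone. Our lower bounds on time hold for every protocol in the classes considered.

We borrow several ideas. Lemma 3 is a complete-graph form of the reduction to a random walk with die-out in [8]. Dandelion++ [6] selects spreading nodes from their identifiers, as our second protocol does. It also studies nodes that swallow the rumor, an attack that we simulate with a passive adversary in Lemma 10. The exponent $1/3$ comes from the maximum number of paths in a graph with a given number of edges, a question studied by Alon [1]. We prove the estimate that we need.

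### 2.3 Limits of Anonymous Communication

Danezis et al. [4] show that Crowds is optimal among a class of point-to-point relay schemes with a given mean path length. Das et al. [5] prove trade-offs between anonymity, latency and bandwidth against a global observer. Neither work addresses the growth rate of a broadcast.

## 3 A Model of Verbatim Gossip

### 3.1 Protocols

The nodes are $V=\{0,\dots,n-1\}$ and time proceeds in rounds. As in [2], the only communication primitive is `tell_gossip`. It sends the rumor to a uniformly random node of $V$, and each end learns the label of the other. A node may call it at most once per round, starting in the round after it is informed.

**Definition 1 (Verbatim protocols).** In a *verbatim* protocol, the source draws a finite string $H$, the *header*, from a law that may depend on its label. Every message carries the rumor and $H$, unchanged. A node decides whether to send as a function of:

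- its label, the header, its private coins, and whether it is the source;
- whom it called and who called it, in each round since it was informed.

Nodes have no access to a global round number. All nodes must be informed eventually, almost surely.

The protocol is *header-free* if $H$ is empty. It is *homogeneous* if, in addition, all nodes use one rule that depends only on their coins and on the number of messages received in each round since they were informed. In that case the source acts as if it had just been informed by a single message.

The *spreading time* $T$ is the number of rounds until all nodes are informed. No oracle stops the execution at that time. Protocols may depend on $n$ and on the privacy parameters. We write w.h.p. for "with probability $1-o(1)$ as $n\to\infty$".

We order messages by round, and within a round by sender. In this order, each recipient is uniform and independent of the past.

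### 3.2 Outputs and Privacy Definitions

A set $\mathcal C$ of $f=pn$ nodes is *curious*, where $p\in(0,1)$ is constant. The other nodes, the source among them, are *honest*. Curious nodes follow the protocol. The protocol does not know $\mathcal C$, and its guarantees must hold for every $\mathcal C$ of size $f$.

As in [8], the adversary's *view* consists of all messages sent or received by curious nodes, with rounds counted from the first such message. It includes the header. We write $P_i$ for probabilities when the source is $i$, and $\bar P=\sum_{i\notin\mathcal C}P_i$. Inequalities between these measures refer to sets $S$ of views.

A protocol is *$(\epsilon,\delta)$-differentially private* (DP) if $P_i(S)\le e^\epsilon P_j(S)+\delta$ for all $S$ and all honest $i,j$. It has *confidence at most $\pi$* if
$$P_i\le\pi\bar P\quad\text{for all honest } i.\tag{1}$$
Under a uniform prior on honest nodes, (1) says that no view gives any node a posterior above $\pi$. This is the $c$-prediction uncertainty of [2], with $\pi=1/(1+c)$.

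By [2], the random walk is $(\epsilon,\delta_0(\epsilon))$-DP, where
$$\delta_0(\epsilon)=\big(f+1-e^\epsilon\big)_+/n .$$

**Definition 2.** A protocol is *$\eta$-close* if it is $(\epsilon,\delta_0(\epsilon)+\eta)$-DP for every $\epsilon\ge0$.

It matters that the definition goes beyond $\epsilon=0$. The delayed start protocol of [2] matches the random walk at $\epsilon=0$ in logarithmic time, yet with constant probability it exposes its source almost with certainty.

Let $O_1,O_2,\dots$ be the senders of the successive messages addressed to $\mathcal C$. This sequence is visible even to the weaker adversary of [2]. Except for Lemma 10 and its consequences, our lower bounds use only this sequence and the header. For distinct honest nodes $i,j$ and any $R\ge1$,
$$P_j\big(i\in\{O_1,\dots,O_R\}\big)\le R/f.\tag{2}$$
Indeed, $i$ must be informed before it speaks. So one of the first $R$ messages addressed to $\mathcal C\cup\{i\}$ must go to $i$, and each does so with probability $1/(f+1)$.

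## 4 Two Private and Fast Protocols

In both protocols, each node holds a *budget* $b\in\{0,1,\dots,\infty\}$. Initially only the source has a nonzero budget.

> **Algorithm 1 (Budgeted gossip).** The parameter is a law $\nu$ on $\{1,2,\dots,\infty\}$. The source draws its budget from $\nu$. In each round:
> 1. Every node with $b>0$ calls `tell_gossip` and decrements $b$.
> 2. For each message, the recipient draws a fresh $N\sim\nu$ and sets $b\leftarrow\max(b,N)$.

> **Algorithm 2 (Hub gossip).** The parameter is an integer $k\ge2$. The header $H$ is uniform in $\{0,\dots,k-1\}$, and the *hubs* are the nodes congruent to $H$ modulo $k$. The source has budget $\infty$ if it is a hub and $1$ otherwise. Rounds are as in Algorithm 1, except that $N=\infty$ if the sender or the recipient is a hub, and $N=1$ otherwise.

Algorithm 1 is homogeneous. We call it *superspreader gossip* when $\nu(1)=1-q$ and $\nu(\infty)=q$. In Algorithm 2, a hub makes every node it contacts a superspreader. The message does not need to say so, because the recipient can check the label of the sender.

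### 4.1 Privacy Guarantees

Both protocols are private for the same reason. With good probability, the first step merely moves the source to a random honest node.

**Lemma 3.** *Let $r\in(0,1]$ and let $U$ be a set of honest nodes such that $P_j\ge\frac rn\bar P$ for all $j\in U$. Put $d=1-r|U|/n$. Then the confidence is at most $d+r/n$, and for all $i,j\in U$, $\epsilon\ge0$ and $S$,*
$$P_i(S)-e^\epsilon P_j(S)\le\big(1-r(1-p)\big)\Big(1-\frac{r(e^\epsilon-1)}{nd}\Big)_+ .$$

*Proof.* For any honest $i$, summing over $j\in U\setminus\{i\}$ gives $\bar P-P_i\ge\frac{r(|U|-1)}n\bar P$. This is the first claim.

For $i\in U$, the measure $\Delta_i=P_i-\frac rn\bar P$ is nonnegative and has mass $1-r(1-p)$. Also $\Delta_i\le\sum_{j\in U}\Delta_j\le d\bar P$. Hence
$$P_i-e^\epsilon P_j\le\Delta_i-(e^\epsilon-1)\frac rn\bar P\le\Big(1-\frac{r(e^\epsilon-1)}{nd}\Big)\Delta_i.\qquad\square$$

**Theorem 4 (Privacy).**

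*(a) Let $\nu(1)=1-q>0$. Algorithm 1 is $q$-close, has confidence at most $q+(1-q)\frac{f+1}n$, and is $(\epsilon,0)$-DP for $e^\epsilon=f+1+\frac{nq}{1-q}$. It is also $(0,\delta)$-DP with $\delta=1-\mathbb E_\nu(1-p)^N+o(1)$.*

*(b) For $n\ge k$, Algorithm 2 is $\frac4k$-close and has confidence at most $\frac{f+1}n+\frac2k$.*

*Proof.* (a) Fix honest nodes $j,y$. With probability $(1-q)/n$, the source $j$ has budget $1$ and calls $y$. The adversary has then seen nothing, and the budgets are distributed as at the start of an execution from $y$. Views are invariant under time shifts, so $P_j\ge\frac{1-q}n\bar P$.

Apply Lemma 3 with $r=1-q$ and $U=V\setminus\mathcal C$. It gives the stated confidence and the bound $\big(q+(1-q)\frac{f+1-e^\epsilon}n\big)_+$. This bound is at most $q+\delta_0(\epsilon)$ and vanishes at the stated $\epsilon$.

For the last claim, couple the executions from $i$ and $j$. Give the two sources the same budget $N$ and the same recipients, and use the same randomness everywhere else. Let $L=\lfloor\frac12\log_2n\rfloor$. Suppose that $N\le L$, that the $N$ messages of the source avoid $\mathcal C$, and that no message of the first $L$ rounds goes to $i$ or $j$. Then all budgets agree after round $N$ and the two views coincide. These rounds contain at most $2^L$ messages, so the views differ with probability at most $1-\mathbb E(1-p)^N+(1-p)^L+2^{L+1}/n$.

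(b) The law of $H$ does not depend on the source, so we may condition on $H$ and average afterwards. There are at most $m=\lceil n/k\rceil\le2n/k$ hubs. As in (a), Lemma 3 applies with $r=1$ and $U$ the set of honest non-hubs, and now $nd\le f+m$. This gives the confidence bound.

For $i,j\in U$, the lemma gives the bound $p\big(1-\frac{e^\epsilon-1}{f+m}\big)_+$. Its excess over $\delta_0(\epsilon)$ is largest at $e^\epsilon=f+1$, where it equals $pm/(f+m)\le2/k$. Finally, $i$ or $j$ is a hub with probability at most $2/k$. $\square$

### 4.2 Spreading Time

For $\mu>1$, define
$$\varphi_\nu(\mu)=\mathbb E_\nu\sum_{a=1}^N\mu^{-a}=\frac{1-\mathbb E_\nu\,\mu^{-N}}{\mu-1}.$$
The *growth factor* $\mu(\nu)\in[1,2]$ is the solution of the Euler–Lotka equation $\varphi_\nu(\mu)=1$, with $\mu(\nu)=1$ if $\nu(1)=1$. For superspreader gossip the equation reads $\frac1\mu+\frac q{\mu(\mu-1)}=1$, so $\mu(\nu)=1+\sqrt q$.

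**Theorem 5 (Speed).** *W.h.p., $T\le(1+o(1))(\log_\mu n+\ln n)$, where*

*(a) $\mu=\mu(\nu)$ for Algorithm 1 with a fixed law $\nu$ such that $\nu(\infty)>0$;*

*(b) $\mu=1+k^{-1/3}$ for Algorithm 2 with a fixed $k\ge2$.*

The proof is in Appendix A.1. Informally, a superspreader launches $t$ random walks in $t$ rounds, and these make about $t^2$ steps in total. It therefore creates another superspreader once $qt^2\approx1$. A hub creates $t$ superspreaders, whose walks make about $t^3$ steps, so it reaches another hub once $t^3\approx k$.

## 5 The Exact Trade-off for Homogeneous Protocols

For $\delta,\pi\in(p,1]$, let $\mu^*(\delta,\pi)$ be the supremum of $\mu(\nu)$ over the laws $\nu$ that satisfy
$$\mathbb E_\nu(1-p)^N\ge1-\delta\qquad\text{and}\qquad(1-p)\,\nu(1)\ge1-\pi.\tag{3}$$
Setting $\delta=1$ or $\pi=1$ removes the corresponding constraint. Superspreader gossip with small $q$ shows that $\mu^*>1$.

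**Theorem 6 (Optimal homogeneous gossip).** *Fix $\delta,\pi\in(p,1]$ and $\xi>0$, and let $T^*=\log_{\mu^*(\delta,\pi)}n+\ln n$.*

*(a) Every homogeneous protocol that is $(0,\delta)$-DP and has confidence at most $\pi$ satisfies $T\ge(1-\xi)T^*$ w.h.p.*

*(b) For a suitable fixed law $\nu$, Algorithm 1 has both guarantees for all large $n$ and satisfies $T\le(1+\xi)T^*$ w.h.p.*

We first evaluate $\mu^*$ and then prove the theorem.

### 5.1 The Optimal Budget Laws

**Proposition 7.** *(a) $\mu^*(1,\pi)=1+\sqrt{(\pi-p)/(1-p)}$.*

*(b) If $\delta\le p/(1-p)$, then $\mu^*(\delta,1)=1+\sqrt{(\delta-p)/(1-p)}$.*

*(c) If $p/(1-p)\le\delta<1$, then $\mu^*(\delta,1)$ is attained by the law on two consecutive integers with $\mathbb E(1-p)^N=1-\delta$.*

*Proof.* (a) With $q=(\pi-p)/(1-p)$, the constraint says that $\Pr(N\ge2)\le q$. The superspreader law then maximizes every term of $\varphi_\nu(\mu)=\sum_a\Pr(N\ge a)\mu^{-a}$.

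(b, c) Put $X=(1-p)^N$. Let $\nu_0$ be the law with $\mathbb EX=1-\delta$ that is supported on $\{1,\infty\}$ in case (b), and on two consecutive integers in case (c). Let $\mu_0=\mu(\nu_0)$, and define $\alpha>0$ by $\mu_0=(1-p)^{-\alpha}$, so that $\mu_0^{-N}=X^\alpha$.

Since $\varphi_{\nu_0}(1/(1-p))=\delta(1-p)/p$, we have $\alpha\le1$ in case (b) and $\alpha\ge1$ in case (c). Let $\ell$ be the increasing affine function that agrees with $x^\alpha$ at the two values of $X$ used by $\nu_0$. Then $x^\alpha\ge\ell(x)$ at every possible value of $X$, by concavity in (b) and by convexity in (c).

Every feasible $\nu$ therefore has $\mathbb E_\nu\mu_0^{-N}\ge\ell(1-\delta)=\mathbb E_{\nu_0}\mu_0^{-N}$. Hence $\varphi_\nu(\mu_0)\le1$, that is, $\mu(\nu)\le\mu_0$. $\square$

**Corollary 8.** *Fix $q\in(0,1)$. Consider the homogeneous protocols with confidence at most $q+(1-q)\frac{f+1}n$, or those that are $(\epsilon,0)$-DP for $e^\epsilon=f+1+\frac{nq}{1-q}$. In either class, the optimal spreading time is w.h.p.*
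$$(1+o(1))\big(\log_{1+\sqrt q}n+\ln n\big),$$
*and superspreader gossip attains it.*

*Proof.* Theorems 4 and 5 give the upper bound. An $(\epsilon,0)$-DP protocol has confidence at most $e^\epsilon/(e^\epsilon+n-f-1)$, so the second class is contained in the first. Apply Theorem 6(a) and Proposition 7(a), and let $\pi$ decrease to $q+(1-q)p$. $\square$

### 5.2 Proof of Optimality

In all lower bounds, we number the rounds so that the first message is sent in round $0$.

The *age* of a node is the number of rounds since it was informed. Fix a value of the header. For $x\ne y$, the *schedule* $\sigma(x,y)\subseteq\{1,2,\dots\}$ is the random set of ages at which $y$ would send if it were informed by one message from $x$ and no further message, even from itself, were delivered to it. Rules are extended arbitrarily to impossible histories, and $\sigma(x,x)=\emptyset$.

The first lemma shows that schedules control the growth of any verbatim protocol. It makes no assumption on what the source does, or on how nodes react to repeated messages.

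**Lemma 9 (Growth).** *Fix constants $\mu>1$, $\beta\in(0,1)$ and $B\ge1$, and let $M=o(n)$ be a positive integer. Fix a source, a header and $t\ge0$. Suppose that some $v:V\to[1,B]$ satisfies, for all $x$,*
$$\frac1n\sum_{y}v(y)\;\mathbb E\sum_{a\in\sigma(x,y),\,a\le t}\mu^{-a}\le(1-\beta)\,v(x).\tag{4}$$
*Then the probability that rounds $0,\dots,t$ contain at least $M$ messages is $O(\mu^t/M)$. The constant depends only on $\mu,\beta,B$.*

In a homogeneous protocol, all schedules with $x\neq y$ have the law of a single random set $\sigma$. The source also follows $\sigma$ until it is contacted, so $\sigma$ is almost surely nonempty. The second lemma says that most nodes must speak exactly once. Postponing the other messages, for however long, does not help.

**Lemma 10 (Speaking once).** *Fix $\pi<1$. A homogeneous protocol with confidence at most $\pi$ satisfies $(1-p)\Pr(|\sigma|=1)\ge1-\pi-o(1)$.*

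The two lemmas are proved in Appendices A.2 and A.3. Below, we write
$$N_t=|\sigma\cap[\min\sigma,\ \min\sigma+t-1]|,\qquad N_\infty=|\sigma| .$$

*Proof of Theorem 6.* **(Lower bound.)** Fix $\mu>\mu^*$. The laws on $\{1,\dots,\infty\}$ form a weakly compact set. On this set, $\varphi_\nu(\mu)$ and the left-hand sides of (3) are continuous in $\nu$. Hence there is $\beta\in(0,1)$ such that $\varphi_\nu(\mu)\le1-\beta$ whenever both constraints in (3) hold up to an additive $\beta$.

Let $M=\lceil n/\ln n\rceil$ and $t^*=\lfloor\log_\mu(n/\ln^2n)\rfloor$. Let $t$ be the largest integer in $[1,t^*]$ with $\mathbb E(1-p)^{N_t}\ge1-\delta-\beta$. It exists because $N_1=1$. By Lemma 10, for large $n$ the law of $N_t$ also satisfies the second constraint up to $\beta$.

A schedule has at most $N_t$ elements in $[1,t]$, so (4) holds with $v\equiv1$. By Lemma 9, w.h.p. rounds $0,\dots,t$ contain fewer than $M$ messages.

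We claim that $t=t^*$ for large $n$. Suppose not. The schedule of the source $i$ prescribes $N_{t+1}$ messages in rounds $0,\dots,t$. Draw their recipients in advance. By maximality of $t$, one of them is curious with probability
$$1-\mathbb E(1-p)^{N_{t+1}}>\delta+\beta .$$
One of the first $M$ messages reaches $i$ with probability at most $M/n$. So w.h.p. the prescribed messages are all sent, and they are among the first $M$. Hence
$$P_i(i\in\{O_1,\dots,O_M\})\ge\delta+\beta-o(1).$$
By (2), the same event has probability $o(1)$ under another source. This contradicts $(0,\delta)$-DP and proves the claim.

Thus w.h.p. fewer than $M$ messages are sent by round $t^*$. By the coupon collector bound, informing everyone takes $(1-o(1))n\ln n$ messages w.h.p., and a round contains at most $n$ messages. So $T\ge t^*+(1-o(1))\ln n$ w.h.p. Taking $\mu$ close to $\mu^*$ proves (a).

**(Matching protocol.)** Fix $\mu\in(1,\mu^*)$ and a law $\nu_0$ that satisfies (3) with $\varphi_{\nu_0}(\mu)>1$. Mix $\nu_0$ with a small mass at $1$ and a much smaller mass at $\infty$. Since $\delta,\pi>p$, the resulting law $\nu$ satisfies (3) strictly. It also has $\nu(\infty)>0$ and $\varphi_\nu(\mu)>1$. For $\mu$ close to $\mu^*$, Theorems 4(a) and 5(a) give (b). $\square$

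We can now quantify what muting loses. The synchronous muting protocol is homogeneous with $\Pr(|\sigma|=1)=1-s$. By Lemma 10, it needs $s\le q+o(1)$ to reach the confidence of Corollary 8. Its expected number of active nodes grows by a factor of at most $1+s$ per round. By Markov's inequality and the coupon collector bound, it then takes at least $(1-o(1))(\log_{1+q}n+\ln n)$ rounds.

For example, take 10% of curious nodes and confidence $0.19$, so that $q=0.1$. Asymptotically, muting needs at least $11.49\ln n$ rounds, and the optimum is about $4.64\ln n$.

## 6 The Power of Labels and Headers

We now drop homogeneity. The source may follow its own rule, and every decision may depend on labels.

**Theorem 11 (Square-root and cube-root laws).** *There is $c_p>0$, depending only on $p$, such that the following holds for every fixed $\eta\in(0,1)$ and every source.*

*(a) Every $\eta$-close header-free protocol has $T\ge c_p\,\eta^{-1/2}\ln n$ w.h.p. Superspreader gossip with $q=\eta$ is $\eta$-close and has $T=O(\eta^{-1/2}\ln n)$ w.h.p.*

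*(b) Every $\eta$-close verbatim protocol has $T\ge c_p\,\eta^{-1/3}\ln n$ with probability at least $9/10-o(1)$. Hub gossip with $k=\lceil4/\eta\rceil$ is $\eta$-close and has $T=O(\eta^{-1/3}\ln n)$ w.h.p.*

The lower bound in (b) cannot hold w.h.p. for small $\eta$, since the header may select standard push with probability $\eta$ and the random walk otherwise.

Privacy enters the proof only through the next lemma, proved in Appendix A.4. Let $Y$ be the recipient of the first message. Let $D$ be the event that $Y$ is not the source and sends at least two of the first $2\lceil n^{1/3}\rceil$ messages. Let $Q_x$ be the law of the header when the source is $x$.

**Lemma 12 (The first relay).** *Let $K=2p^{-4}(1-p)^{-2}$ and fix $\eta>0$. For large $n$, every $\eta$-close verbatim protocol satisfies $P_x(D)\le K\eta$ and $d_{\rm TV}(Q_x,Q_{x'})\le K\eta$ for all $x,x'\in V$.*

*Proof of Theorem 11.* The upper bounds follow from Theorems 4 and 5.

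For the lower bounds, put $\gamma=20K\eta$. Let $\lambda=2\gamma^{1/2}$ in case (a) and $\lambda=2\gamma^{1/3}$ in case (b). We show that $T\ge\ln n/(4\lambda)$ with the stated probability. Since $T\ge\log_2n$ always holds, we may assume that $\lambda\le1$. Put
$$\mu=1+\lambda,\qquad M=\lceil n^{1/3}\rceil,\qquad t^*=\lfloor\tfrac14\log_\mu n\rfloor .$$

Fix a header $h$. Let $g_t(x,y)$ be the probability that $\sigma(x,y)$ has at least two elements in $[1,t]$, and let $\bar g_t(x)$ be its mean over $y$. Call $t$ *safe* if $\max_x\bar g_t(x)\le\gamma$ in case (a), and if $\frac1n\sum_x\bar g_t(x)\le\gamma$ in case (b).

**(Growth is slow up to a safe time.)** Let $t\le t^*$ be safe. Write $\langle w\rangle$ for the mean of a function $w$ on $V$, and let $(Gw)(x)=\frac1n\sum_yg_t(x,y)w(y)$. The first element of a schedule contributes at most $1/\mu$ to the inner sum in (4). The others together contribute at most $1/(\mu\lambda)$. So the left-hand side of (4) is at most
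$$\big(\langle v\rangle+(Gv)(x)/\lambda\big)\big/\mu.\tag{5}$$

In case (a), take $v\equiv1$. Then (5) is at most $(1+\lambda/4)/\mu$.

In case (b), take $v=\sum_{m\ge0}\lambda^{-m}G^m\mathbf 1\ge1$. For $w\ge0$, we have $\max Gw\le\langle w\rangle$ because $g_t\le1$, and $\langle Gw\rangle\le\gamma\max w$ because $t$ is safe. By induction,
$$\max G^m\mathbf 1\le\gamma^{\lfloor m/2\rfloor},\qquad\langle G^m\mathbf 1\rangle\le\gamma^{\lceil m/2\rceil}.$$
With $u=\gamma/\lambda^2=\lambda/8$, it follows that
$$\max v\le\frac{1+1/\lambda}{1-u}\le\frac3\lambda,\qquad\langle v\rangle-1\le\frac{(1+\lambda)u}{1-u}\le\frac\lambda2 .$$
Since $Gv/\lambda=v-1$, expression (5) is at most $(1+\lambda/2)v(x)/\mu$.

In both cases (4) holds with $\beta=\lambda/4$. By Lemma 9, rounds $0,\dots,t$ contain fewer than $M$ messages with probability $1-o(1)$, uniformly in $h$, $t$ and the source.

**(The time $t^*$ is usually safe.)** Call $h$ *bad* if $t^*$ is not safe for $h$. For such a header, let $t$ be the first unsafe time. We have $t\ge2$ because $g_1=0$. Set $w_x(h)=\bar g_t(x)$ if $h$ is bad, and $w_x(h)=0$ otherwise.

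Consider an execution from $x$ with a bad header $h$. Since $t-1$ is safe, w.h.p. fewer than $M$ messages are sent by round $t-1$, and hence fewer than $2M$ by round $t$. W.h.p. none of the first $2M$ messages goes to $Y$, apart from the first. On these events, $Y$ follows its schedule up to age $t$. As $Y$ is uniform, $P_x(D\mid H=h)\ge w_x(h)-o(1)$. Lemma 12 now gives
$$\mathbb E_{Q_x}w_x(H)\le K\eta+o(1)\quad\text{for all }x.\tag{6}$$

In case (a) there is only one header. If it were bad, some $x$ would have $w_x>\gamma$, contradicting (6).

In case (b), let $x_0$ be the source. By (6) and Lemma 12, $\mathbb E_{Q_{x_0}}w_x(H)\le2K\eta+o(1)$ for all $x$. Averaging over $x$ gives $\gamma\,Q_{x_0}(\text{bad})\le2K\eta+o(1)$. So the header is bad with probability at most $1/10+o(1)$.

When the header is not bad, w.h.p. at most $M$ nodes are informed by round $t^*$. Then $T>t^*+1\ge\ln n/(4\lambda)$. $\square$

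The proof shows where the two exponents come from. Without a header, privacy for every source bounds every row mean of $g_t$. With a header, only the overall mean is bounded. A few full rows and columns are then allowed, provided that they change with the header, and these are the hubs of Algorithm 2.

**Remark 13 (The other rows of Table 1).** Lemma 3 applies to muting with $r=1-s$, so muting is $s$-close. Conversely, it has $P_x(D)\ge s-o(1)$, so by Lemma 12 it is $\eta$-close only if $s=O(\eta)$. Its spreading time is $O(\log(n)/s)$ by [2], and $\Omega(\log(n)/s)$ as noted in Section 5.2.

Now consider Dandelion with push as its spreading phase, where each holder of the walk, the source included, starts that phase with probability $\eta$. Lemma 3 applies with $r=1-\eta$, and the expected time is $O(\eta^{-1}+\log n)$. This is essentially the analysis of [8], which we include for comparison.

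## 7 Concluding Remarks

For verbatim push gossip on the complete graph without a global clock, we have determined how far the trade-off of [2] can be improved. (1) Among homogeneous protocols, a choice of budget law is optimal up to a factor $1+o(1)$. (2) Near the privacy of the random walk, labels and a special source gain at most a constant factor. (3) A read-only header lowers the exponent of the slowdown from $1/2$ to $1/3$, and no further.

The absence of a global clock is essential, since nodes that share one could encode Dandelion's bit in the parity of the round. We have also kept $p$ and the privacy levels fixed as $n$ grows, and we have not optimized $c_p$. Finally, hub gossip bounds the adversary's confidence, but we claim no pure differential privacy for it. It remains open whether a read-only header can beat the square-root law under a pure guarantee.

## References

[1] N. Alon. On the number of subgraphs of prescribed type of graphs with a given number of edges. *Israel J. Math.* 38, 1981.

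[2] A. Bellet, R. Guerraoui, H. Hendrikx. Who started this rumor? Quantifying the natural differential privacy of gossip protocols. *DISC*, 2020. arXiv:1902.07138.

[3] S. Bojja Venkatakrishnan, G. Fanti, P. Viswanath. Dandelion: Redesigning the Bitcoin network for anonymity. *Proc. ACM Meas. Anal. Comput. Syst.* 1(1), 2017.

[4] G. Danezis, C. Diaz, E. Käsper, C. Troncoso. The wisdom of Crowds: Attacks and optimal constructions. *ESORICS*, 2009.

[5] D. Das, S. Meiser, E. Mohammadi, A. Kate. Anonymity trilemma: Strong anonymity, low bandwidth overhead, low latency, choose two. *IEEE S&P*, 2018.

[6] G. Fanti, S. Bojja Venkatakrishnan, S. Bakshi, B. Denby, S. Bhargava, A. Miller, P. Viswanath. Dandelion++: Lightweight cryptocurrency networking with formal anonymity guarantees. *Proc. ACM Meas. Anal. Comput. Syst.* 2(2), 2018. arXiv:1805.11060.

[7] A. Frieze, G. Grimmett. The shortest-path problem for graphs with random arc-lengths. *Discrete Appl. Math.* 10, 1985.

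[8] R. Guerraoui, A.-M. Kermarrec, A. Kucherenko, R. Pinot, S. Voitovych. On the inherent anonymity of gossiping. *DISC*, 2023. arXiv:2308.02477.

[9] R. Jin, Y. Huang, H. Dai. On the privacy guarantees of gossip protocols in general networks. arXiv:1905.07598.

[10] R. Karp, C. Schindelhauer, S. Shenker, B. Vöcking. Randomized rumor spreading. *FOCS*, 2000.

[11] B. Pittel. On spreading a rumor. *SIAM J. Appl. Math.* 47, 1987.

[12] M. Reiter, A. Rubin. Crowds: Anonymity for web transactions. *ACM Trans. Inf. Syst. Secur.* 1(1), 1998.

## A Detailed Proofs

### A.1 Spreading Time

*Proof of Theorem 5.* For Algorithm 1, fix any $\mu\in(1,\mu(\nu))$. For Algorithm 2, let $\theta=1/k$, $\lambda=\theta^{1/3}$ and $\mu=1+\lambda$. It suffices to prove that $T\le\log_\mu n+(1+o(1))\ln n$ w.h.p. We call a node *permanent* if its budget is infinite.

**(A branching process.)** For $\kappa\in[0,1)$, define the *thinned tree* of a message as follows. Each message is independently discarded with probability $\kappa$. Otherwise it creates a new individual, which in Algorithm 2 is a hub with probability $\theta$. This individual obtains a budget as in the algorithm and sends in that many consecutive rounds.

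Call a message *plain* if its sender is not a hub. In Algorithm 1 all messages are plain. The *successors* of a plain message are its plain descendants with no plain message in between. Let $\psi_\kappa(z)$ be the expected sum of $z^{-\text{delay}}$ over these successors.

For Algorithm 1, $\psi_0(\mu)=\varphi_\nu(\mu)>1$. For Algorithm 2, the messages of a permanent node have total weight $\sum_{a\ge1}\mu^{-a}=1/\lambda$. A successor is sent either by a non-hub recipient, or by a permanent non-hub reached through $m\ge1$ consecutive hubs. Therefore
$$\psi_0(\mu)=\frac{1-\theta}{1+\lambda}+\sum_{m\ge1}\Big(\frac\theta\lambda\Big)^m\frac{1-\theta}\lambda=\frac{1-\lambda^3}{1-\lambda^2}>1 .$$
By monotone convergence, we can fix $\kappa>0$ and $z>\mu$ with $\psi_\kappa(z)\ge1$.

Let $u_t$ be the expected number of plain messages sent $t$ rounds after a plain message, in its thinned tree. Then $\sum_tu_tz^{-t}=\sum_m\psi_\kappa(z)^m=\infty$, so $u_L>\mu^L$ for some constant $L\ge1$.

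The numbers $Z_m$ of plain messages at delays $mL$ form a Galton–Watson process with bounded offspring and mean $u_L>1$. Hence $\mathbb EZ_m^2=O(u_L^{2m})$. By the Paley–Zygmund inequality, $Z_m\ge u_L^m/2$ with probability bounded below, uniformly in $m$. A message that is not plain has a plain child one round later with constant probability. So, with probability at least some constant $c>0$, the thinned tree of any message contains more than $n$ messages in a single round, at a delay of at most $\log_\mu n+O(1)$.

**(Reaching a constant fraction.)** Let $\ell=\lceil\sqrt{\ln n}\rceil$. Every round contains a message, and each message leaves its recipient permanent with probability bounded below. So w.h.p. some node is permanent after $\ell$ rounds.

Let $\kappa'=\kappa$ for Algorithm 1 and $\kappa'=\kappa\theta/2$ for Algorithm 2. While fewer than $\kappa'n$ nodes are informed, a message reaches an uninformed node of each type with at least the probability prescribed by the thinned tree. Later contacts never reduce a budget. By disregarding messages with suitable probabilities, we can thus embed in the execution independent thinned trees for the next $\ell$ messages of the permanent node. The embedding is valid until $\kappa'n$ nodes are informed.

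With probability at least $1-(1-c)^\ell$, one of these trees has more than $n$ messages in one round within the delay above. This cannot happen in the execution, so the embedding must have stopped. Hence w.h.p. $\kappa'n$ nodes are informed within $\log_\mu n+2\ell+O(1)$ rounds.

**(Finishing.)** In Algorithm 1, the first budgets drawn by the first $\lceil\kappa'n\rceil$ informed nodes are independent with law $\nu$. In Algorithm 2, these nodes, apart from the source, form a uniformly random set. So w.h.p. there are now $\Omega(n)$ permanent nodes, and in Algorithm 2 there are $\Omega(n)$ permanent hubs.

In each later round, any given node therefore becomes permanent with probability bounded below. By Markov's inequality, w.h.p. $n-o(n)$ nodes are permanent after $\ell$ more rounds. They send $n(\ln n+\ln\ln n)$ messages within $(1+o(1))\ln n$ rounds. By a union bound, these messages miss some node with probability at most $1/\ln n$. $\square$

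### A.2 The Growth Bound

*Proof of Lemma 9.* Give a message sent by $x$ in round $\tau$ the weight $\mu^{-\tau}v(x)$. Call a message *counted* if it is among the first $M$ and $\tau\le t$. Let $Z\le BM$ be the total weight of the counted messages. The messages of the source contribute at most $B\mu/(\mu-1)$.

Charge every other counted message to an earlier one. If its sender has received only one message so far, charge it to that message. Otherwise, charge it to the second message that its sender received. In both cases the message charged is itself counted.

Consider a counted message from $x$ in round $\tau$, and condition on the past just before its recipient $y$ is drawn. There are two cases.

- If $y$ is neither the source nor an earlier recipient, its randomness is still fresh. The weight charged to the message is then at most $\mu^{-\tau}v(y)\sum_{a\in\sigma(x,y),\,a\le t}\mu^{-a}$.
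- The remaining case has probability at most $M/n$, and the weight charged is at most $\mu^{-\tau}B/(\mu-1)$.

By (4), and since $v\ge1$ and $M=o(n)$, the expected charge is at most $(1-\beta/2)\mu^{-\tau}v(x)$ for large $n$. Summing over counted messages gives
$$\mathbb EZ\le\frac{B\mu}{\mu-1}+\Big(1-\frac\beta2\Big)\mathbb EZ,\qquad\text{so}\qquad\mathbb EZ\le\frac{2B\mu}{\beta(\mu-1)} .$$
If rounds $0,\dots,t$ contain at least $M$ messages, then $Z\ge M\mu^{-t}$. Markov's inequality concludes the proof. $\square$

### A.3 Prediction Uncertainty

*Proof of Lemma 10.* Fix an integer $m\ge1$ and $\zeta\in(0,1)$ such that
$$\zeta/p+(m+1/p)(1-p)^m\le(1-\pi)/2.\tag{7}$$
A *hit* is a message from an honest node to a curious node. For $W\in\{0,1,\dots,\infty\}$, the *window* consists of the round of the first hit and the next $W$ rounds. Let $S_i$ be the event that the window contains at most $m$ hits, all sent by $i$. These events are disjoint.

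**(Silencing the curious nodes.)** Let $W$ be finite, and let $L$ be the number of messages that curious nodes send in the window. Put $w=p^{-L}$ if all these messages go to curious nodes, and $w=0$ otherwise. This is a nonnegative function of the view.

Weighting $P_j$ by $w$ amounts to drawing the recipients of those messages uniformly from $\mathcal C$. Until the window ends, the honest nodes then evolve as if the curious nodes never spoke. Write $P^\circ_j$ for the law of the execution with silent curious nodes. We have shown that $P_j^\circ(S_i)=\mathbb E_j[w\mathbf 1_{S_i}]$.

Integrating (1) against $w\mathbf 1_{S_i}$ gives $P_i^\circ(S_i)\le\pi\sum_jP_j^\circ(S_i)$. We sum over $i$ and use the symmetry between honest nodes to obtain
$$P_j^\circ(S_j)\le\pi\,P_j^\circ\Big(\bigcup_iS_i\Big).\tag{8}$$
The events decrease with $W$, so (8) also holds for $W=\infty$.

**(Passing to a tree.)** Consider the tree in which each individual follows an independent copy of $\sigma$. Each message is a hit with probability $p$, and otherwise creates a new individual. Let $b_W$ be the probability that the window contains at most $m$ hits, all from one sender. Let $a_W$ be the probability that this happens and the sender is the root.

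The silent execution can be coupled with this tree until a message reaches an informed honest node. The events in (8) are decided by the $(m+1)$-th hit, if there is one. With $J=\lceil n^{1/3}\rceil$, the coupling fails before that hit with probability at most $J^2/n+\Pr(\mathrm{Bin}(J,p)\le m)=o(1)$. So, uniformly in $W$,
$$a_W\le\pi b_W+o(1).\tag{9}$$

If the root sends at most $m$ messages in rounds $0,\dots,W$ and all of them are hits, nobody else is born during the window. Therefore
$$b_W\ge a_W\ge p^m\Pr(N_{W+1}\le m).\tag{10}$$

**(A one-step recursion.)** Suppose that the event defining $b_W$ occurs with a sender other than the root. That sender lies in the subtree created by the $\ell$-th message of the root, for some $\ell$. This subtree has the same window as the whole tree, so on its own it realizes an event of probability $b_W$. Its internal evolution is independent of the schedule of the root and of which messages of the root are hits. Consequently,
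$$b_W\le a_W+\rho_Wb_W,\tag{11}$$
with the following values of $\rho_W$.

- Let $W$ be finite. The first hit comes after the $\ell$-th message of the root, so the window ends in round $W+1$ or later. The first $\max(\ell,N_{W+2})$ messages of the root are therefore not hits, and we may take
$$\rho_W=\mathbb E\sum_{\ell\ge1}(1-p)^{\max(\ell,N_{W+2})}\le\frac{\Pr(N_{W+2}\le m)}p+\Big(m+\frac1p\Big)(1-p)^m .$$
- Let $W=\infty$. Since $\sigma$ is nonempty, every subtree almost surely contains a hit. So the root sends exactly one message, which is not a hit. We may take $\rho_\infty=(1-p)\Pr(|\sigma|=1)$.

**(Choosing the window.)** By (9) and (11), $(1-\pi-\rho_W)b_W\le o(1)$. Together with (10), this gives
$$\Pr(N_{W+1}\le m)\ge\zeta\quad\Longrightarrow\quad\rho_W\ge1-\pi-o(1),\tag{12}$$
uniformly in $W$.

The probabilities $\Pr(N_t\le m)$ equal $1$ at $t=1$ and decrease to $\Pr(N_\infty\le m)$. If this limit were below $\zeta$, some finite $W$ would satisfy $\Pr(N_{W+1}\le m)\ge\zeta>\Pr(N_{W+2}\le m)$. By (7) we would have $\rho_W\le(1-\pi)/2$, which contradicts (12) for large $n$. So (12) applies with $W=\infty$, and this is the claim. $\square$

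### A.4 The First Relay

*Proof of Lemma 12.* We use only that the protocol is $(0,p+\eta)$-DP and $(\ln(f+1),\eta)$-DP. The law of the execution does not depend on $\mathcal C$. We may therefore average any bound over a uniformly random set $\mathcal C$ that avoids the source, drawn independently of the execution.

Put $R=2\lceil n^{1/3}\rceil$, $R'=\lceil n^{2/3}\rceil$ and $a=\eta/(p(1-p))$. Let $A$ be the event that the source sends at least two of the first $R'$ messages. All error terms below are uniform in the nodes and in $\mathcal C$.

**(The source rarely speaks twice.)** The first message goes to $\mathcal C$ with probability $p$. Whether $A$ occurs and $Y\notin\mathcal C$ is decided before the recipient of the source's second message is drawn. Hence
$$P_i\big(i\in\{O_1,\dots,O_{R'}\}\big)\ge p+p\,P_i(A,\ Y\notin\mathcal C).$$
By (2) and $(0,p+\eta)$-DP, the left-hand side is at most $p+\eta+R'/f$. A random $\mathcal C$ avoids $Y$ with probability at least $1-f/(n-1)$. Averaging gives $P_i(A)\le a+o(1)$.

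**(The first observed sender is rarely seen again.)** Let $E_i$ be the event that $O_1=i$ and $i\notin\{O_2,\dots,O_R\}$. Under source $i$, it occurs if the first message goes to $\mathcal C$ and $A$ fails, unless $R'$ messages are sent and fewer than $R$ of them go to $\mathcal C$. This exception has probability $o(1)$, so $P_i(E_i)\ge p-a-o(1)$.

By $(\ln(f+1),\eta)$-DP, for all distinct honest $i,j$,
$$P_j(E_i)\ge\frac{p-a-\eta-o(1)}{f+1}.$$
The events $E_i$ are disjoint. Summing over all honest $i$, including $i=j$, gives
$$P_j\Big(\bigcup_iE_i\Big)\ge\big(p-a-\eta-o(1)\big)\Big(1+\frac{n-f-1}{f+1}\Big)=1-\frac{a+\eta}p-o(1).$$
Therefore
$$P_j\big(O_1\in\{O_2,\dots,O_R\}\big)\le(a+\eta)/p+o(1).\tag{13}$$

**(The first relay rarely speaks twice.)** On $D\setminus A$, node $Y$ sends the second message of the execution and another of the first $R$. Let $Z_1,Z_2$ be the recipients of its first two messages. Except with probability $4/n$, neither belongs to $\{j,Y\}$.

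A random $\mathcal C$ then contains $Z_1$ and $Z_2$ and avoids $Y$ with probability at least $p^2(1-p)-o(1)$. In that case the event in (13) occurs. Hence, for large $n$,
$$P_j(D)\le a+\frac{a+\eta}{p^3(1-p)}+o(1)\le\frac34K\eta+o(1)\le K\eta .$$

**(The header says little about the source.)** Fix $i\ne j$, a set $\mathcal C$ that avoids both, and a set $\mathcal H$ of headers. Consider the event
$$F=\{O_1=i\}\cup\{H\in\mathcal H,\ O_1\ne j\}.$$
The first recipient is independent of $H$. Using (2) with $R=1$, we get
$$P_i(F)\ge p+(1-p)Q_i(\mathcal H)-1/f,\qquad P_j(F)\le(1-p)Q_j(\mathcal H)+1/f .$$
By $(0,p+\eta)$-DP, $Q_i(\mathcal H)-Q_j(\mathcal H)\le(\eta+2/f)/(1-p)$, which is at most $K\eta$ for large $n$. $\square$
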